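\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\lcm}{lcm}

\title{How Far Can Indivisible Offers Push VCG from the Core?\\
Exact Factors for Single-Product Two-Stage Reserve Markets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system operator buys one reserve product through a Vickrey-Clarke-Groves (VCG) auction and may defer part of the purchase to an uncertain daily market. Each plant, in either market, makes indivisible offers of at most $\Delta$ increments at arbitrary nonnegative prices. We determine the largest factor by which the VCG utilities of a group can exceed what the core allows it. Without uncertainty, the factor is $\Delta$. With a fixed number $s$ of scenarios, it is asymptotic to $\Delta^s$. With arbitrarily many scenarios, it is exactly $\lcm(1,\dots,\Delta)$, except that it is $65$ for $\Delta=6$ and $2555$ for $\Delta=10$. If each plant offers a single block from a menu of sizes that includes one increment, uncertainty leaves the factor unchanged if and only if each size divides the next. Payments behave much better than utilities: a group is never paid more than $\Delta$ times what it would be paid as one participant, and this is sharp.
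\end{abstract}

\noindent\emph{Keywords:} control reserves, VCG mechanism, core, stochastic integer programming, subset sums.

\section{Introduction}

Markets for control reserves combine indivisibility with uncertainty. In Switzerland, for instance, a reserve offer cannot be partly accepted, and the Transmission System Operator (TSO) clears the weekly auction against scenarios for the daily auctions that follow \citep{AZ}.

\citet{SWK} proposed the VCG mechanism for this market. The mechanism is truthful and efficient, but its outcome may lie outside the \emph{core}, in which case some group earns more by bidding separately than by bidding as one \citep{AM}. They excluded this for single-stage auctions in which all participants bid increasing marginal costs on one common grid of volumes. They also observed, on Swiss data, that access to the daily market greatly lowers VCG payments. \citet{KSWK} extended the core property to convex bids under polymatroid-type constraints, and found that it fails on the Swiss data. For general markets, \citet{KK} introduced the \emph{supermodularity ratio}. They proved that a core constraint is violated by a factor of at most the number of participants who can be removed without losing feasibility. This bound grows with the market.

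The common grid amounts to requiring that no indivisible block be larger than one increment. We ask what happens if blocks of up to $\Delta$ increments are admitted. How far from the core can the outcome be, and does uncertainty about the daily market change the answer?

We answer both questions for a single reserve product, with no convexity assumption. The worst violation is bounded independently of the number of participants, but uncertainty raises it from $\Delta$ to $e^{(1+o(1))\Delta}$. Theorem~\ref{thm:main} gives the exact value, and hence the exact worst-case supermodularity ratio. Theorem~\ref{thm:menu} identifies the menus of block sizes, among those containing one increment, for which uncertainty is harmless. Theorem~\ref{thm:pay} shows that payments escape the exponential growth, and bounds the gain from arbitrary shill bids.

The proofs build on ideas from integer programming. We decompose the difference of two allocations in the manner of \citet{Gr}, and order its terms as \citet{La} did for one linear equation; see also \citet{DGS}. For two-stage programs, \citet{HS} showed that the entries of the resulting pieces are bounded independently of the number of scenarios. \citet{Kl} made this explicit through a lemma on multisets with equal sums. In dimension one, it says that partitions of an integer $N$ into parts at most $\Delta$ share a proper subsum once $N$ exceeds $\Delta^{O(\Delta)}$. He also used $\lcm(1,\dots,\Delta)$ to construct large pieces. \citet{CEPVW} lowered the threshold to $2^{O(\Delta)}$. Theorem~\ref{thm:part} determines it exactly for every $\Delta$. To our knowledge, neither the exact threshold nor its connection with the core was known.

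Section~\ref{sec:setup} describes the market. Section~\ref{sec:sol} states and proves the results. Section~\ref{sec:num} works through an auction with three scenarios.

\section{Reserve auction market setup}\label{sec:setup}

\subsection{Offers and market clearing}

All volumes are integers, measured in an increment chosen by the TSO. Let $L$ be the finite set of participants in the weekly auction. Participant $j$ owns a finite set $U_j$ of \emph{plants}. Plant $i$ offers a set of volumes $V_i\subseteq\{0,\dots,\Delta\}$ at prices $c_i(v)\ge0$, where $0\in V_i$ and $c_i(0)=0$. The TSO selects one volume $x_i\in V_i$ from each plant. Thus the offers of one plant exclude each other, while different plants are independent.

There are $s$ scenarios. Scenario $\omega$ has a probability $\pi_\omega>0$, a requirement $M_\omega\in\Z$, and a finite set $U^\omega$ of daily plants of the same form. Daily plants represent the TSO's forecast and are not participants. For $S\subseteq L$, put $U_S=\bigcup_{j\in S}U_j$ and
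\begin{equation}\label{eq:clear}
\begin{aligned}
J^\star(S)=\min_x\ &\sum_{i\in U_S}c_i(x_i)+\sum_{\omega=1}^s\pi_\omega\sum_{i\in U^\omega}c_i(x_i)\\
\text{s.t. }&\sum_{i\in U_S}x_i+\sum_{i\in U^\omega}x_i\ge M_\omega\quad\text{for all }\omega.
\end{aligned}
\end{equation}

A bid with nonnegative, increasing marginal costs on the multiples of $d$ is equivalent to a set of plants that each offer one block of size $d$, priced at the successive marginal costs. The single-stage model of \citet{SWK} therefore corresponds to $\Delta=1$ and $s=1$, with no daily plants.

\subsection{The VCG mechanism and the core}

Fix an optimal allocation for $L$. Throughout, $K\subseteq L$ denotes a group with $J^\star(L\setminus K)<\infty$, and $C_K$ is the total price of its accepted offers. Define
\[
u_K=J^\star(L\setminus K)-J^\star(L),\qquad q_K=C_K+u_K .
\]
For $K=\{j\}$, these are the VCG utility $u_j$, measured against the submitted prices, and the VCG payment $q_j$. In general, they are the utility and payment of $K$ if it submits all its plants as one participant. With truthful bids, the outcome lies in the core exactly when $\sum_{j\in K}u_j\le u_K$ for all $K$ \citep[Lemma~1]{SWK}.

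\begin{definition}
The \emph{core factor} $\Gamma(\Delta,s)$ is the least $\Gamma$ such that $\sum_{j\in K}u_j\le\Gamma u_K$ for every market \eqref{eq:clear} and every group $K$.
\end{definition}

Thus $\Gamma(\Delta,s)$ is the most by which a firm can multiply its profit by registering its plants, truthfully, under separate names. Its reciprocal is the worst-case supermodularity ratio of these markets in the sense of \citet{KK}.

\begin{example}\label{ex:one}
In Example~1 of \citet{SWK}, four free offers of 200~MW displace a block of 800~MW priced at 40\,000~CHF. Each of the four has $u_j=40\,000$, and together they have $u_K=40\,000$. With an increment of 200~MW, this gives $\Gamma(4,1)\ge4$.
\end{example}

\section{Solution approach for indivisible offers}\label{sec:sol}

\subsection{The core factor}

Write $\Lambda=\lcm(1,\dots,\Delta)$ and
\[
\kappa(\Delta)=\begin{cases}65&\text{if }\Delta=6,\\ 2555&\text{if }\Delta=10,\\ \Lambda&\text{otherwise.}\end{cases}
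\]
In the two exceptional cases, $\Lambda$ is $60$ and $2520$.

\begin{theorem}\label{thm:main}
For the single-product market \eqref{eq:clear}:
\begin{itemize}
\item[(a)] $\Gamma(\Delta,1)=\Delta$.
\item[(b)] $\Gamma(\Delta,s)\le\Delta^s$, and for fixed $s$, $\Gamma(\Delta,s)/\Delta^s\to1$ as $\Delta\to\infty$.
\item[(c)] $\Gamma(\Delta,s)\le\kappa(\Delta)$ for all $s$, with equality whenever $s\ge\Delta$.
\end{itemize}
\end{theorem}

In particular, Example~\ref{ex:one} is a worst case among deterministic markets with $\Delta=4$.

The constant in (c) comes from a problem about integers. A \emph{partition} will always have parts in $\{1,\dots,\Delta\}$. A \emph{subsum} of a partition of $N$ is the sum of some of its parts. It is \emph{proper} if it differs from $0$ and $N$. Note that $t$ is a subsum if and only if $N-t$ is. Call $N\ge1$ \emph{rigid} if the partitions of $N$ have no common proper subsum.

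\begin{theorem}\label{thm:part}
The largest rigid integer is $\kappa(\Delta)$. Moreover, some family of at most $\Delta$ partitions of $\kappa(\Delta)$ has no common proper subsum.
\end{theorem}

We prove this in Section~\ref{sec:part}. The next three lemmas connect it to the auction.

\begin{definition}
An \emph{exchange} is a finite family of nonzero integers in $[-\Delta,\Delta]$, divided into possibly empty classes $W,D_1,\dots,D_s$ that all have the same sum, called its \emph{value}. It is \emph{minimal} if it is nonempty and no nonempty proper subfamily, with the inherited classes, is an exchange. Its \emph{width} is the number of positive terms in $W$.
\end{definition}

\begin{lemma}\label{lem:dec}
If every minimal exchange has width at most $k$, then $\Gamma(\Delta,s)\le k$.
\end{lemma}

\begin{proof}
Let $x$ and $x'$ be optimal for $L$ and $L\setminus K$, with $x'_i=0$ on $U_K$. Let $e_\omega,e'_\omega\ge0$ be their slacks in scenario $\omega$. Put the nonzero numbers $x_i-x'_i$, $i\in U_L$, into $W$. Put the nonzero numbers $x'_i-x_i$, $i\in U^\omega$, into $D_\omega$, together with $|e_\omega-e'_\omega|$ \emph{slack terms} equal to the sign of $e_\omega-e'_\omega$. This is an exchange. The complement of a sub-exchange is an exchange, so it splits into minimal exchanges $E_1,\dots,E_r$.

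To \emph{apply} a sub-exchange, switch its plants from $x_i$ to $x'_i$. The slack in scenario $\omega$ becomes $e_\omega$ minus the sum of the slack terms used. This lies between $e_\omega$ and $e'_\omega$, so the new allocation is feasible. Let $\gamma_l$ be the change in cost when $E_l$ is applied. Optimality of $x$ gives $\gamma_l\ge0$. Costs add over plants, so $\sum_l\gamma_l=u_K$.

For $j\in K$, apply all the $E_l$ that contain a plant of $j$. The resulting allocation does not use $j$, so $u_j$ is at most the sum of the corresponding $\gamma_l$. Plants of $K$ contribute only positive terms of $W$. Hence each $E_l$ is counted for at most $k$ members of $K$, and $\sum_{j\in K}u_j\le k u_K$.
\end{proof}

\begin{lemma}\label{lem:width}
Consider a minimal exchange of width $k$ and value $t$. If $t\le0$, then $k\le\Delta$. If $t>0$, then $t$ is rigid, $k\le\Delta^s$, and $k\le\max\{t,2\Delta-2\}$.
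\end{lemma}

\begin{proof}
A subfamily of $W$ with sum zero is an exchange. By minimality, in any ordering of $W$ the terms therefore start from distinct partial sums. If $t>0$, these also differ from the final sum $t$.

Define the \emph{$\tau$-ordering} of $W$ as follows. While terms of both signs remain, take a negative term if the partial sum is at least $\tau$, and a positive term otherwise. Then append the remaining terms.

In the $1$-ordering, let $z_1,\dots,z_k$ be the partial sums from which the successive positive terms start. All are at least $1-\Delta$, and $z_l\ge1$ is possible only after the negative terms are exhausted. Hence the sequence consists of some values in $[1-\Delta,0]$, followed by increasing values in $[1,t-1]$. If $t\le0$, the second part is empty and $k\le\Delta$.

Now let $t>0$. In each class, merge all negative terms with just enough positive terms to make their sum positive. This turns each of the $s+1$ classes into a partition of $t$. A common proper subsum would yield a nonempty proper sub-exchange, so $t$ is rigid.

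Order the parts obtained from $D_\omega$. Let $y_\omega(z)$ be the least of their partial sums, including $0$, that is at least $z$. Then $y_\omega(z_l)$ is nondecreasing in $l$, and $0\le y_\omega(z_l)-z_l\le\Delta-1$. If $k>\Delta^s$, the pigeonhole principle gives $l<l'$ with
\[
y_\omega(z_{l'})-y_\omega(z_l)=z_{l'}-z_l\quad\text{for all }\omega .
\]
The left side is the sum of a possibly empty subfamily of $D_\omega$. The right side is the sum of the terms of $W$ from the $l$th positive term up to, but excluding, the $l'$th. These form a nonempty proper sub-exchange, a contradiction. So $k\le\Delta^s$.

Finally, $k\le t$ if $W$ has no negative term. Otherwise use the $\tau$-ordering with $\tau=\min\{t,\Delta\}$. Whenever the partial sum is below $\tau$, a positive term remains. The partial sums therefore stay in $[\tau-\Delta,\tau+\Delta-1]$ until the negative terms are exhausted, and then increase to $t$. They take $|W|+1$ distinct values in an interval of at most $\max\{2\Delta,t+1\}$ integers. Thus $k\le|W|-1\le\max\{2\Delta-2,t-1\}$.
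\end{proof}

\begin{lemma}\label{lem:low}
Suppose that partitions $\lambda_1,\dots,\lambda_s$ of $N$ have no common proper subsum. Then $\Gamma(\Delta,s)\ge N$.
\end{lemma}

\begin{proof}
Let each of $N$ participants offer one increment at price $1-\varepsilon$, where $\varepsilon=1/(sN)$. Let $\pi_\omega=1/s$ and $M_\omega=N$. In scenario $\omega$, each part $d$ of $\lambda_\omega$ is a daily block of size $d$ and price $d$.

Let $y_\omega(t)$ now be the least subsum of $\lambda_\omega$ that is at least $t$. If the TSO rejects $t$ weekly offers, its least cost is
\begin{equation}\label{eq:cost}
N(1-\varepsilon)+\varepsilon t+\frac1s\sum_{\omega}\big(y_\omega(t)-t\big).
\end{equation}
The excess over $N(1-\varepsilon)$ is $0$ for $t=0$ and $1/s$ for $t=N$. For $0<t<N$ it is more than $1/s$, since some $y_\omega(t)$ exceeds $t$. So if any participant leaves, the TSO rejects all the others too. Hence $u_j=u_L=1/s$ for every $j$, and $\sum_j u_j=Nu_L$.
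\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Lemmas~\ref{lem:dec} and~\ref{lem:width} and Theorem~\ref{thm:part}, because $\kappa(\Delta)\ge\Lambda\ge\max\{\Delta,2\Delta-2\}$.

For the lower bounds we use Lemma~\ref{lem:low}. In (a), take the partition of $\Delta$ with one part. In (c), take the partitions of Theorem~\ref{thm:part}, repeated if necessary.

In (b), let $\Delta$ be large and put $d_\omega=1+(\lfloor\Delta/s!\rfloor-\omega)\,s!$ for $\omega=1,\dots,s$. These numbers lie in $[\Delta-(s+1)!,\Delta]$. They are pairwise coprime, since a prime dividing two of them would divide their difference, hence $s!$, hence $1$. Let $N=\prod_\omega d_\omega$, and let $\lambda_\omega$ have all its parts equal to $d_\omega$. A common subsum is a multiple of $N$, and $N=(1-o(1))\Delta^s$.
\end{proof}

\subsection{Common subsums of partitions}\label{sec:part}

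Theorem~\ref{thm:part} is trivial for $\Delta=1$, so let $\Delta\ge2$. A multiset of integers in $[1,\Delta]$ is \emph{$d$-free} if no nonempty submultiset has a sum divisible by $d$. By the pigeonhole principle on partial sums, it has at most $d-1$ elements. Call an integer $v\ge1$ \emph{safe} if, for every $d\le\Delta$, every $d$-free multiset whose sum is congruent to $v$ modulo $d$ has sum at most $v$. Put $h=\Delta^2-3\Delta+1$.

We use three published results.
\begin{itemize}
\item If $a_1,\dots,a_r$ is $d$-free, $d\ge2$ and $r>d/2$, there are an integer $g$ and positive integers $n_i$ with $a_i\equiv n_ig\pmod d$ and $\sum_i n_i<d$ \citep[Theorem~8]{SC}.
\item For $\Delta\ge17$, the interval $(\Delta/2,\Delta]$ contains at least three primes \citep{Ra}.
\item For $\Delta\ge7$, $\Lambda\ge2^\Delta$ \citep{Na}. With a direct check of $\Delta=7,8,9$, this gives $\Lambda\ge\Delta^3$ for all $\Delta\ge7$.
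\end{itemize}

\begin{lemma}\label{lem:safe}
Every positive integer $v>h$ is safe. The following are also safe: $3$ and $4$ for $\Delta=4$; $12$ and $15$ for $\Delta=6$; $35$ for $\Delta\le9$; $49$ and $63$ for $\Delta=10$; $77$ for $\Delta\le12$; and $143$ for $\Delta\le16$.
\end{lemma}

\begin{proof}
If $v$ is not safe, some $d$-free multiset has a sum $\ell\ge v+d$ with $\ell\equiv v\pmod d$. In particular, $d\nmid v$. If $d<\Delta$, then $\ell\le(d-1)\Delta$. If $d=\Delta$, no element equals $\Delta$, so $\ell\le(\Delta-1)^2$. In both cases $v\le\ell-d\le h$.

For $\Delta=4$ and $v\in\{3,4\}$, these bounds leave only $\ell=7$ with $d=3$ or $d=4$. But $\{4,3\}$ is neither $3$-free nor $4$-free, and $\{4,2,1\}$, $\{3,3,1\}$ and $\{3,2,2\}$ are not $4$-free.

A number that is safe for $\Delta$ is safe for smaller values of $\Delta$. It thus remains to treat the pairs $(\Delta,v)$ in Table~\ref{tab:safe}. For each of them, $v+d>\Delta d/2$ whenever $d\le\Delta$ and $d\nmid v$. So the multiset has more than $d/2$ elements, and the theorem of Savchev and Chen applies.

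Choose $g$ in $(\Delta-d,\Delta]$. Since $a_i\le\Delta<n_ig+d$ and $a_i\equiv n_ig$, we have $a_i\le n_ig$. With $n=\sum_in_i<d$, it follows that
\[
v<\ell\le ng\le(d-1)\Delta,\qquad ng\equiv v\pmod d .
\]
So an entry of Table~\ref{tab:safe} is a product of two positive integers at most $\Delta$. However, every entry has a prime factor above $\Delta$, apart from $27$, $125$ and $175$, and these three are not such products either.
\end{proof}

\begin{table}[ht]
\centering
\caption{The numbers $v+d,v+2d,\dots$ up to $(d-1)\Delta$, for $d\le\Delta$ with $d\nmid v$. Values of $d$ with no such number are omitted.}\label{tab:safe}
\smallskip
\begin{tabular}{|c|c|l|}
\hline
$\Delta$&$v$&Entries\\ \hline
6&12&$d=5$: 17, 22\\
6&15&$d=6$: 21, 27\\
9&35&$d=6$: 41;\quad $d=8$: 43, 51, 59;\quad $d=9$: 44, 53, 62, 71\\
10&49&$d=8$: 57, 65;\quad $d=9$: 58, 67, 76;\quad $d=10$: 59, 69, 79, 89\\
10&63&$d=10$: 73, 83\\
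12&77&$d=9$: 86, 95;\quad $d=10$: 87, 97, 107;\quad $d=12$: 89, 101, 113, 125\\
16&143&$d=12$: 155, 167;\quad $d=14$: 157, 171, 185, 199;\\
&&$d=15$: 158, 173, 188, 203, 218;\quad $d=16$: 159, 175, 191, 207, 223, 239\\ \hline
\end{tabular}
\end{table}

Call $(t,t')$ a \emph{good split} of $N=t+t'$ if both numbers are safe and every $d\le\Delta$ divides one of them. Let $\mu_d=\Delta-1$ if $\gcd(d,\Delta)=1$, and $\mu_d=\Delta-2$ otherwise. A value $d$ is \emph{frequent} in a partition if it occurs at least $\mu_d$ times.

\begin{lemma}\label{lem:freq}
If $(t,t')$ is a good split of $N$, then $t$ is a subsum of every partition of $N$ that has a frequent value.
\end{lemma}

\begin{proof}
Let $d$ be frequent. By symmetry, assume $d\mid t$. Set aside $\mu_d$ copies of $d$. From the other parts, repeatedly remove a minimal nonempty bundle whose sum is divisible by $d$, until the remainder is $d$-free. The sum $\ell$ of the remainder is congruent to $t'$ modulo $d$, so $\ell\le t'$.

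A bundle has at most $d$ parts, so its sum is at most $d\Delta$. Equality requires $d$ parts equal to $\Delta$, and such a bundle is not minimal if $\gcd(d,\Delta)>1$. Every bundle therefore has sum at most $(\mu_d+1)d$. Adding the bundles one at a time, and filling the gaps with the copies set aside, produces every multiple of $d$ in $[0,N-\ell]$. One of these is $t$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:part}]
\emph{Rigidity of $\kappa(\Delta)$.} For $d=1,\dots,\Delta$, partition $\Lambda$ into parts equal to $d$. A common subsum is a multiple of $\Lambda$, so it is not proper.

In the exceptional cases $N=\kappa(\Delta)$ is odd, so a common proper subsum $t$ may be assumed even. Writing multiplicities as exponents, take
\begin{align*}
N=65&:\quad 5^{13},\quad 4^{15}\,5,\quad 6^{10}\,5,\quad 6^{9}\,4^{2}\,3;\\
N=2555&:\quad 5^{511},\quad 7^{365},\quad 8^{319}\,3,\quad 6^{425}\,5,\quad 9^{283}\,8,\quad 10^{251}\,9^{5}.
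\end{align*}
For $N=65$, the first three partitions force $t$ to be divisible by $5$, $4$ and $6$. So $N-t=5$, which is not a subsum of the last. For $N=2555$, the first four force divisibility by $5$, $7$, $8$ and $6$. As $3\mid t$, the fifth then forces $9\mid t$. So $N-t=35$, which is not a subsum of the last.

Now let $N=\Lambda+r>\kappa(\Delta)$. We show that $N$ is not rigid.

\emph{Reduction to finding a good split.} We claim that every partition of $N$ either has a frequent value or has all of $0,\dots,N$ as subsums. Suppose it has no frequent value.
\begin{itemize}
\item If $\Delta\notin\{4,6\}$, then $N\le(\Delta-2)\Delta(\Delta+1)/2\le\Lambda$, a contradiction.
\item If $\Delta=4$, the partition is contained in $1^2\,2\,3^2\,4$, of sum $14$. Since $N\ge13$, it contains $1$ and $2$.
\item If $\Delta=6$, it is contained in $1^4\,2^3\,3^3\,4^3\,5^4\,6^3$, of sum $69$. Since $N\ge66$, it contains $1$, $2$ and $3$.
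\end{itemize}
In the last two cases, the parts named have $0,\dots,\Delta-1$ among their subsums, and adding further parts leaves no gaps. This proves the claim. By Lemma~\ref{lem:freq}, it suffices to find a good split of $N$.

\emph{The case $\Delta\notin\{4,6\}$.} Here $\Lambda/\Delta>h$, directly for $\Delta=2,3,5$ and from $\Lambda\ge\Delta^3$ otherwise. If $r$ is safe, $(\Lambda,r)$ is good.

Next, suppose some prime $p\in(\Delta/2,\Delta]$ does not divide $r$. Every $d\le\Delta$ other than $p$ divides $\Lambda/p$, and $p$ does not. Choose $t=i\Lambda/p$ with $1\le i\le p-1$ and $t\equiv N\pmod p$. Both $t$ and $N-t$ are at least $\Lambda/p>h$, so $(t,N-t)$ is good.

We may thus assume that $r\le h$ and that $r$ is divisible by the product of the primes in $(\Delta/2,\Delta]$. This product exceeds $h$ for $\Delta=2,3,5,7,13$. It also does for $\Delta\ge17$, where it exceeds $\Delta^3/8$. The remaining cases are
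\[
\begin{array}{c|c|c|c|c}
\Delta&8,\,9&10&11,\,12&14,\,15,\,16\\ \hline
r&35&42,\,49,\,56,\,63,\,70&77&143
\end{array}
\]
where we used $r>35$ for $\Delta=10$. Lemma~\ref{lem:safe} covers all of these except $r=42,56,70$ for $\Delta=10$. In those three cases $N$ is even and $9\nmid N$. Choose $t=280i$ with $1\le i\le8$ and $t\equiv N\pmod9$. Then $18\mid N-t$, every $d\le10$ divides $280$ or $18$, and $t,N-t\ge280>h$. So the split is good.

\emph{The case $\Delta=4$.} Here $h=5$. For $N=13,\dots,17$, use $(4,9)$, $(8,6)$, $(12,3)$, $(12,4)$ and $(8,9)$. For $N\ge18$, use $(12,r)$.

\emph{The case $\Delta=6$.} Here $h=19$ and $r\ge6$. If $5\nmid r$, take $t\in\{12,24,36,48\}$ with $t\equiv N\pmod5$. Then $N-t$ is a multiple of $5$ that is at least $18$, hence at least $20$, and the split is good. If $r=10$, use $(30,40)$. If $r=15$ or $r\ge20$, use $(60,r)$.
\end{proof}

\subsection{Auctions with standard block sizes}

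The TSO can limit the effect of uncertainty by prescribing the sizes of blocks. Let $A$ be a set of positive integers with $1\in A$ and $\max A=\Delta$. Let $\Gamma_A(s)$ be the core factor over those markets in which every weekly or daily plant offers a single block with size in $A$. Call $A$ a \emph{chain} if each element divides all larger ones.

\begin{theorem}\label{thm:menu}
We have $\Gamma_A(1)=\Delta$. If $A$ is a chain, then $\Gamma_A(s)=\Delta$ for all $s$. Otherwise $\Gamma_A(2)>\Delta$.
\end{theorem}

\begin{proof}
The market in Lemma~\ref{lem:low} respects $A$ whenever the partitions have their parts in $A$. Thus $\Gamma_A(s)\ge\Delta$, and $\Gamma_A(1)=\Delta$ by Theorem~\ref{thm:main}.

Let $A$ be a chain. We use a fact familiar from packing with divisible sizes \citep{CGJ}: if $b\in A$, any family of elements of $A\cap[1,b]$ with sum at least $b$ has a subfamily with sum exactly $b$. Indeed, if the elements are added in decreasing order, both the partial sum and $b$ are multiples of the next element, so $b$ is not skipped.

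The exchanges arising in Lemma~\ref{lem:dec} now have their terms in $\pm A$. Consider a minimal one, of value $t$ and width $k$. We must show $k\le\Delta$. For $t\le0$, this is Lemma~\ref{lem:width}. For $t\ge\Delta$, each class contains positive terms with sum $\Delta$. By minimality these form the whole exchange, so $k\le\Delta$.

Let $0<t<\Delta$, so that no nonempty subfamily of $W$ has sum zero. If $W$ has no negative term, then $k\le t$. Otherwise, let $-b$ be its smallest term. By the fact above, the positive terms of size at most $b$ have sum less than $b$. We are done if there are no others, so let $a$ be the least term above $b$. By the same fact, the negative terms have sum greater than $-a$. The positive terms thus have sum less than $\Delta+a$, and at most $\Delta/a$ of them are at least $a$. Hence $k\le a-1+\Delta/a\le\Delta$.

Now suppose $A$ is not a chain. By Lemma~\ref{lem:low}, it suffices to find two partitions of some $N>\Delta$, with parts in $A$ and no common proper subsum. If some $a\in A$ does not divide $\Delta$, partition $N=\lcm(a,\Delta)$ once into parts $a$ and once into parts $\Delta$.

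Otherwise choose $a,b\in A$ with $e=\gcd(a,b)<\min\{a,b\}$, and let $N=\Delta+e$. Since $\lcm(a,b)\mid\Delta$, we have $N/e>(a/e)(b/e)$. As $a/e$ and $b/e$ are coprime, $N$ has a partition into parts $a$ and $b$. Its proper subsums lie strictly between $e$ and $\Delta$. The partition into one part $\Delta$ and $e$ ones has no subsum in that range.
\end{proof}

For example, uncertainty does not increase the factor for the menu $\{1,5,10,50\}$, but it does for $\{1,2,5,10\}$.

\subsection{Payments and shill bidding}

In Lemma~\ref{lem:low}, the utility of the merged group is small compared with its payment. We now show that the corresponding ratio of payments is at most $\Delta$, whatever the scenarios. Let $p_j$ be the volume accepted from $j$, and let $p_K=\sum_{j\in K}p_j$.

\begin{theorem}\label{thm:pay}
In \eqref{eq:clear}, allow the plants of $K$ to offer integer volumes of any size, while all other weekly and daily plants offer at most $\Delta$. Suppose $k\ge1$ members of $K$ have $p_j>0$. Then each of them receives
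\[
q_j\le(p_j+\Delta-1)\,\frac{q_K}{p_K},
\]
and consequently
\[
\sum_{j\in K}q_j\le\Big(1+\frac{k(\Delta-1)}{p_K}\Big)q_K\le\Delta\,q_K .
\]
For every $\Delta$, there is a market with one scenario in which all these inequalities are equalities and $q_K>0$.
\end{theorem}

The proof relaxes the condition of increasing marginal costs. Put $\delta=\Delta-1$. A nondecreasing function $f:\Z\to[0,\infty]$ with finitely many values is \emph{$\delta$-convex} if
\begin{equation}\label{eq:conv}
f(v)\le f(a)+\sigma(v-a+\delta),\qquad\text{where }\sigma=\frac{f(b)-f(a)}{b-a},
\end{equation}
whenever $a\le v\le b$, $a<b$ and $f(b)<\infty$. The right side also equals $f(b)-\sigma(b-v-\delta)$. The next lemma says that the error $\delta$ does not accumulate, in the spirit of the Shapley-Folkman lemma \citep{St}.

\begin{lemma}\label{lem:conv}
The $\delta$-convex functions are closed under shifts of the argument, positive linear combinations, and the convolution $f(v)=\min_z\{f_1(z)+f_2(v-z)\}$.
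\end{lemma}

\begin{proof}
The first two statements hold because \eqref{eq:conv} is shift invariant and linear in $f$. For the third, fix $a,v,b$ and let $\sigma$ be as in \eqref{eq:conv}. If $b-v\le\delta$, then \eqref{eq:conv} follows from monotonicity, so assume $b-v>\delta$.

Let $a=a_1+a_2$ and $b=b_1+b_2$ attain the minima defining $f(a)$ and $f(b)$. When $b_i>a_i$, let $\sigma_i$ be the slope of $f_i$ between $a_i$ and $b_i$. It suffices to find such an $i$ with one of the following properties.
\begin{itemize}
\item[(i)] $\sigma_i\le\sigma$ and $v-a\le b_i-a_i$. Raising $a_i$ by $v-a$ then gives $f(v)\le f(a)+\sigma_i(v-a+\delta)$.
\item[(ii)] $\sigma_i\ge\sigma$ and $b-v\le b_i-a_i$. Lowering $b_i$ by $b-v$ then gives $f(v)\le f(b)-\sigma_i(b-v-\delta)$.
\end{itemize}
If $b_i-a_i\ge b-a$ for some $i$, that index satisfies (i) or (ii). Otherwise both differences are positive, and we may assume $\sigma_1\le\sigma\le\sigma_2$. The differences sum to $(v-a)+(b-v)$, so either $i=1$ satisfies (i) or $i=2$ satisfies (ii).
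\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pay}]
For a plant $i$ outside $U_K$, let $f_i(v)=\min\{c_i(x):x\in V_i,\ x\ge v\}$, with $\min\emptyset=\infty$. This function is $\delta$-convex. Indeed, $f_i(v)=0$ for $v\le0$, while $v\ge1$ and $f_i(b)<\infty$ imply $b-v\le\delta$.

Let $F$ be the convolution of the $f_i$ over $U_{L\setminus K}$, and $G_\omega$ their convolution over $U^\omega$. An empty set of plants is treated as one plant with $V_i=\{0\}$. Then
\[
R(v)=\min_z\Big\{F(z)+\sum_\omega\pi_\omega G_\omega(M_\omega+v-z)\Big\}
\]
is the least cost without $K$ when all requirements are raised by $v$. By Lemma~\ref{lem:conv}, $R$ is $\delta$-convex.

We have $J^\star(L)=C_K+R(-p_K)$ and $J^\star(L\setminus K)=R(0)$, so $q_K=R(0)-R(-p_K)$. When $j$ leaves, the TSO can keep the accepted offers of $K\setminus\{j\}$. Hence
\[
q_j\le R(p_j-p_K)-R(-p_K)\le(p_j+\delta)\,q_K/p_K ,
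\]
by \eqref{eq:conv} with $a=-p_K$ and $b=0$. Members with $p_j=0$ receive nothing. Summing, and using $k\le p_K$, gives the other two inequalities.

For equality, let the requirement be $\Delta$, and let $K$ consist of $\Delta$ participants who each offer one increment for free. Let the only other plant offer a block of size $\Delta$ at price $1$. Then $q_j=q_K=1$.
\end{proof}

Theorem~\ref{thm:pay} does not assume that $K$ bids truthfully. Suppose $K$ consists of the identities of one firm, whose least true cost of supplying volume $p$ or more is $\bar c(p)$. Bidding truthfully under one name, the firm earns
\[
\max_p\{R(0)-R(-p)-\bar c(p)\}\ \ge\ q_K-\bar c(p_K).
\]
Its gain from arbitrary shill bids is therefore at most $k(\Delta-1)q_K/p_K$. In words, each winning identity gains at most the value of $\Delta-1$ increments at the average price $q_K/p_K$.

\section{Numerical example and analysis}\label{sec:num}

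We illustrate Lemma~\ref{lem:low} with $\Delta=5$ and an increment of 10~MW. The TSO needs 600~MW, and sixty participants each offer 10~MW for 1790~CHF. The daily market can supply 600~MW at 180~CHF per MW. Its blocks are all of 30~MW, all of 40~MW, or all of 50~MW, with equal probabilities. Neither the price nor the requirement is uncertain.

Table~\ref{tab:num} compares this market with the three markets in which the block size is known. The entries are exact and follow from the computation in \eqref{eq:cost}. All sixty offers are accepted in every case.

\begin{table}[ht]
\centering
\caption{Outcomes in CHF, by the size of the daily blocks}\label{tab:num}
\smallskip
\begin{tabular}{|l|r|r|r|r|}
\hline
&30 MW&40 MW&50 MW&Uncertain\\ \hline
Sum of VCG utilities&1\,800&2\,400&3\,000&36\,000\\
Utility as one participant&600&600&600&600\\
Ratio&3&4&5&60\\ \hline
Sum of VCG payments&109\,200&109\,800&110\,400&143\,400\\
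Payment as one participant&108\,000&108\,000&108\,000&108\,000\\ \hline
\end{tabular}
\end{table}

When the block size is known, the TSO replaces a missing participant by dropping a few more and buying one daily block. When it is uncertain, every partial replacement wastes power in some scenario. The sixty participants then become perfect complements, and each receives the surplus of the whole group. By Theorem~\ref{thm:main}, no market with $\Delta=5$ has a larger ratio. With three scenarios and $\Delta=50$, Lemma~\ref{lem:low} and Theorem~\ref{thm:main} place the core factor between $47\cdot49\cdot50=115\,150$ and $50^3=125\,000$.

This is consistent with the simulations of \citet{SWK}, who compare the two-stage market with one in which the weekly volumes are frozen. Their comparison measures the benefit of having a daily market. Table~\ref{tab:num} measures the cost of not knowing its blocks.

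\section{Conclusion}

For a single reserve product with offers of at most $\Delta$ increments per plant, the worst violation of the core by VCG utilities is a factor of $\Delta$ in a deterministic market and $\kappa(\Delta)$ in a two-stage stochastic one. Restricting plants to single blocks whose sizes form a divisibility chain removes this gap. The corresponding factor for payments is $\Delta$ in both markets. These are worst-case values, attained on constructed instances, and typical auctions may lie much closer to the core. We have not determined $\Gamma(\Delta,s)$ exactly for all $1<s<\Delta$, nor treated coupled products such as the symmetric and one-sided reserves of the Swiss market.

\end{document}
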